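# Partially Observable Markov Decision Processes Without Control: Undecidability of Filtering Accuracy and of the Order of Observability

Claude

*Autonomous unpublished manuscript*

A sensor that is more informative in Blackwell's sense yields a higher value in a partially observable Markov decision process (POMDP), but the converse fails once the dynamics are fixed. We prove that the exact order among sensors is undecidable, even with two states and with actions that affect neither the state nor the observations. The reason is that the optimal filter of a two-state Markov chain can carry out arbitrary computations. We give an exact formula in which its accuracy displays the weighted number of runs of any prescribed counter automaton. It follows that there is one fixed sensor, with positive rational probabilities, whose value no algorithm can compare with a given rational number when the only other input is the probability of losing a signal. The two-state results allow a signal to depend on both ends of a transition. If signals depend only on the current state, three states suffice for the value and six for the order.

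*Subject classifications*: dynamic programming: Markov; analysis of algorithms: undecidability; probability: filtering, comparison of experiments.

## 1. Introduction and Literature Review

Two basic questions about a partially observable Markov decision process (POMDP) are what its sensor is worth and whether another sensor would be better. Zhang (2010) approaches both geometrically. He generates the value vectors of a POMDP by alternating a Minkowski sum over observations with a convex hull over actions. He then shows that a sensor that is more informative in the sense of Blackwell (1953) has a dominating frontier of value vectors. Blackwell's condition can be checked by linear programming, but it examines one signal at a time and ignores the dynamics. For a given system it is sufficient and not necessary, so one would like an exact condition.

We show that no checkable exact condition exists, even for the smallest systems. Our models are *passive*: actions earn rewards but influence neither transitions nor observations. The optimal policy is then myopic and known in advance, and only the Minkowski sum remains of the geometric recursion. In the main example there are two states, and the decision maker simply guesses the more likely one.

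The paper has three main results.

1. **The two-state filter is universal** (Theorem 1). For every weighted counter automaton there is a sensor for which the expected reward of the best guess at time $t\ge1$ is exactly
$$\tfrac16+v(1-\Lambda^t)+C\gamma^tN_{t-1}.$$
The constants are explicit positive rationals, and $N_t$ is the total weight of the automaton's runs of length $t$.
2. **Its value is undecidable** (Theorems 2 and 3). This holds with two actions and a fixed number of signals, and for both strict and weak inequalities. In the two-state model it also holds for long-run accuracy.
3. **The order of observability is undecidable** (Theorems 4 and 5). In particular, one cannot decide whether a given sensor is at least as good, for all rewards and priors, as a binary symmetric channel.

The computation is not visible along a sample path, because our filter forgets its past at a uniform geometric rate. It takes place in the Fourier coefficients of the belief's distribution. An observation multiplies a frequency by a rational number, and averaging over observations tests the frequency for divisibility. These two operations simulate a counter automaton. The main difficulty is that nonnegative probabilities create many unwanted terms. We cancel all of them exactly by means of the weights in Simpson's quadrature rule.

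Earlier work falls into two groups. In operations research and statistics, Smallwood and Sondik (1973) and Sondik (1978) develop the standard solution methods, and Blackwell (1957) introduces the stationary distribution of the filter. White (1979) and Zhang (2010) apply Blackwell's order to POMDPs. Krishnamurthy (2020) gives other sufficient conditions for comparing sensors. Renou and Venel (2024) and Whitmeyer and Williams (2024) compare sequences of experiments in discounted problems through discounted mixtures of experiments or beliefs. Such mixtures have infinitely many terms, and our results show that they cannot in general be compared by an algorithm.

In computer science, Papadimitriou and Tsitsiklis (1987) prove that finite-horizon POMDPs are PSPACE-complete. Madani et al. (2003) prove undecidability over an infinite horizon from the emptiness problem for probabilistic automata (Nasu and Honda 1969). Blondel and Canterini (2003) and Hirvensalo (2007), among others, bound the number of states needed for emptiness to be undecidable. The smallest published bounds that we know are those of Rote (2024): seven states, or six with fractional outputs. Konsta et al. (2024) deduce from the undecidability of control that choosing an observation function is undecidable.

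The closest result without control is due to Kiefer (2018). He shows, again from probabilistic automata, that one cannot decide whether the total variation distance of two hidden Markov models strictly exceeds a threshold. Corollary 1 gives this with two states, and for the weak inequality as well. We do not use the emptiness problem.

Several of our tools are classical. Storing counters in prime exponents is due to Minsky (1967) and Conway (1972). Berg and Meinardus (1994) use roots of unity to turn the Collatz iteration into a linear functional equation. The series in Lemma 2 follows a standard interpolation pattern that goes back at least to Stäckel (1895).

Section 2 sets up the model, and §3 builds the simulation. Section 4 treats values, §5 treats the order of observability, and §6 concludes. All proofs are in the appendix.

## 2. Model Description and Decomposition

A *passive POMDP* has the following data, all rational. (1) The state $\xi_t$, $t=0,1,\ldots$, lies in a finite set and has prior distribution $\mu$. (2) The *transition matrix* is $P=(p_{ij})$. (3) The *sensor* $R$ consists of a finite set of signals and the probabilities $r(\theta\mid i,j)$ of receiving $\theta$ when the state moves from $i$ to $j$. (4) Each of finitely many actions $a$ has a *reward vector* $g^a$. (5) The *discount factor* is $\beta\in(0,1)$. The action at time $t$ may depend on the signals $\theta_1,\ldots,\theta_t$.

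We call $R$ a *state sensor* if $r(\theta\mid i,j)$ does not depend on $i$. This is the convention of Zhang (2010). Any sensor becomes a state sensor if $(\xi_{t-1},\xi_t)$ is taken as the state, which turns two states into four.

Let $M(\theta)$ be the matrix with entries $p_{ij}r(\theta\mid i,j)$. For a word $w=\theta_1\cdots\theta_t$, put $M(w)=M(\theta_1)\cdots M(\theta_t)$. The actions at different histories can be chosen independently. Hence the set $U$ of feasible value vectors is an infinite Minkowski sum, and the optimal value splits accordingly:
$$U=\bigoplus_w\beta^{|w|}M(w)\,Co\{g^a\},\qquad V_R(\mu)=\sum_w\beta^{|w|}\max_a\mu'M(w)g^a. \tag{1}$$
Here $Co$ is the convex hull and a prime denotes transposition. The frontier under $R$ dominates the frontier under $\widetilde R$ exactly when $V_R\ge V_{\widetilde R}$ at every prior.

**Definition 1.** Given $P$ and $\beta$, the sensor $R$ *outperforms* $\widetilde R$ if $V_R(\mu)\ge V_{\widetilde R}(\mu)$ for every finite set of reward vectors and every prior $\mu$.

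We write $\Sigma_1$ for the recursively enumerable problems and $\Pi_1$ for their complements. Completeness refers to many-one reductions, and complete problems of either class are undecidable. Truncating (1) gives $V_R(\mu)$ to any desired accuracy. Thus, for rational $\eta$, the question $V_R(\mu)>\eta$ is in $\Sigma_1$, while $V_R(\mu)\ge\eta$ and $V_R(\mu)=\eta$ are in $\Pi_1$. Outperformance is also in $\Pi_1$, since a failure is witnessed by rational rewards and a rational prior.

Throughout, $[E]$ equals 1 if the statement $E$ holds and 0 otherwise.

## 3. Counter Automata Inside the Filter

### 3.1. The Guessing Problem and Affine Sensors

In the *guessing problem*, the states and actions are $\pm1$, all entries of $P$ equal $1/2$, and action $a$ earns $a\xi_t$. We describe a belief by its *bias*
$$x_t=E[\xi_t\mid\theta_1,\ldots,\theta_t]\in[-1,1].$$
The best guess at time $t$ earns $E|x_t|$ and is correct with probability $(1+E|x_t|)/2$.

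**Definition 2.** Take rational *slopes* $\lambda_0,\ldots,\lambda_L\in(0,1/4]$ and symmetric distributions $\nu_0,\ldots,\nu_L$ on $[-1/2,1/2]$, each with finitely many rational atoms and rational masses. The associated *affine sensor* $R$ has signals $\theta=(\ell,\varepsilon,s)$, where $\varepsilon=\pm1$ and $\nu_\ell(s)>0$. With
$$p_\theta=\frac{\nu_\ell(s)}{2(L+1)},\qquad \lambda_\theta=\varepsilon\lambda_\ell,\qquad s_\theta=s,$$
its probabilities are
$$r(\theta\mid i,j)=p_\theta\bigl(1+j(\lambda_\theta i+s_\theta)\bigr).$$
For $\alpha\in(0,1]$, the sensor $R_\alpha$ delivers the signal of $R$ with probability $\alpha$ and a blank otherwise.

Let $e_t=E|x_t|$ under $R$ when $x_0=0$. For $0\le z<1$, define
$$W(z)=(1-z)\sum_{t\ge0}e_tz^t.$$
Since $e_0=0$ and $0\le e_t\le1$, we have $0\le W(z)\le z$.

**Lemma 1.** *Let $R$ be an affine sensor.*

(1) *All probabilities of $R$ are positive. Its signals are independent with distribution $(p_\theta)$, and signal $\theta$ changes the bias from $x$ to $\lambda_\theta x+s_\theta$. Under $R_\alpha$, a blank changes the bias to 0.*

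(2) *Under $R_\alpha$, for $t\ge1$ and any $x_0$, the distribution of $x_t$ is symmetric. Moreover, $E|x_t|$ is smallest when $x_0=0$.*

(3) *Under $R_\alpha$ with $x_0=0$, the value is $W(\alpha\beta)/(1-\beta)$. If $\alpha<1$, then $E|x_t|\to W(\alpha)$.*

### 3.2. Frequencies and Simpson's Rule

The Fourier series of the second Bernoulli polynomial gives
$$|x|=x^2+\frac16-\frac1{\pi^2}\sum_{k\ge1}\frac{\cos2\pi kx}{k^2},\qquad -1\le x\le1. \tag{2}$$
Under $R$ with $x_0=0$, define for real $k$
$$F_t(k)=E\cos2\pi kx_t,\qquad m_\ell(k)=\sum_s\nu_\ell(s)\cos2\pi ks.$$
Lemma 1(1) and the symmetry of $\nu_\ell$ yield
$$F_0\equiv1,\qquad F_t(k)=\frac1{L+1}\sum_{\ell=0}^L m_\ell(k)F_{t-1}(\lambda_\ell k). \tag{3}$$
We read (3) as a program that acts on the frequency. Instruction $\ell$ multiplies $k$ by $\lambda_\ell$, and it is blocked when $m_\ell(k)=0$.

For an integer $k$, let $\sigma(k)=1$ if $k$ is even and $\sigma(k)=-1/3$ if $k$ is odd. The even terms make up one quarter of $\sum k^{-2}$, so $\sum_{k\ge1}\sigma(k)/k^2=0$. The following example shows how this cancellation is used.

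**Example 1.** Take the single slope $2/11$ and the atoms $b/22$, $|b|\le11$. Give mass $1/33$ to even $b$ and to $b=\pm11$, and mass $2/33$ to the other odd $b$. Modulo 1, these are Simpson's weights. At integers $k$ we get $m_0(k)=\sigma(k)[11\mid k]$, and so $F_t(k)=\sigma(k)[11^t\mid k]$ for $t\ge1$. The series in (2) therefore has mean zero, and
$$e_t=\frac16+Ex_t^2=\frac16+\frac{61}{702}\left(1-\Bigl(\frac4{121}\Bigr)^t\right),\qquad t\ge1.$$

### 3.3. Realizing an Automaton

**Definition 3.** A *weighted counter automaton* has finitely many labels (at least two, one of them initial), finitely many nonnegative integer counters, and $L\ge1$ rules. Rule $\ell$ has a source label, a target label, a rational weight $\omega_\ell\in[-1,1]$, and one of four operations: do nothing, add 1 to a specified counter, subtract 1 from it provided it is positive, or check that it is zero.

A *configuration* consists of a label and the counter values. The initial configuration has the initial label and zero counters. The weight of a run is the product of the weights of its rules. We write $N_t$ for the total weight of all runs of length $t$ from the initial configuration, and $N(y)=\sum_{t\ge0}N_ty^t$.

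Thus $N_0=1$ and $|N_t|\le L^t$.

**Theorem 1.** *From any weighted counter automaton one can compute an affine sensor and positive rationals $v$, $C$, $\Lambda<1$, and $\gamma<1/L$ such that*
$$e_t=\frac16+v(1-\Lambda^t)+C\gamma^tN_{t-1}\qquad\text{for all }t\ge1. \tag{4}$$

The sensor is a perturbation of a mixture of sensors like the one in Example 1. The odd prime factors of a frequency store a configuration. The prime 2 is reserved for the cancellation, which we break only at frequencies that start the automaton in its initial configuration.

For a deterministic automaton with unit weights, $N_t$ equals 1 until the automaton halts and 0 afterward. Formula (4) thus already places the halting problem inside a two-state filter.

## 4. Exact Evaluation Over an Infinite Horizon

### 4.1. One Fixed Sensor

To fix the sensor, we supply the input through the point at which $N(y)$ is evaluated. Let $H$ be the halting set, a $\Sigma_1$-complete set of natural numbers.

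**Lemma 2.** *There are a weighted counter automaton and a computable sequence of rationals $b_n$ such that, whenever $2^{-n}<1/L$,*
$$\operatorname{sign}\bigl(N(2^{-n})-b_n\bigr)=(-1)^n\bigl[\lfloor n/2\rfloor\in H\bigr].$$

Let $R^*$ be the sensor that Theorem 1 assigns to this automaton.

**Theorem 2.** *Fix any rational $\beta\in(0,1)$. Let $V$ be the value of the guessing problem with sensor $R^*_\alpha$ and the uniform prior. Given rationals $\alpha\in(0,1/2]$ and $\eta$, deciding $V>\eta$ is $\Sigma_1$-complete, and deciding $V\ge\eta$ or $V=\eta$ is $\Pi_1$-complete.*

*The same conclusions hold with $\lim_tE|x_t|$ in place of $V$. They also hold for $V$ when $\alpha=1$ is fixed and $\beta$ is part of the input.*

The numbers of states, actions, and signals are all fixed in this theorem. Reversing time gives a consequence for the total variation distance studied by Chen and Kiefer (2014) and Kiefer (2018). A *labelled Markov chain* emits a letter at each transition, so each of its states defines a distribution on infinite words.

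**Corollary 1.** *Given a two-state labelled Markov chain with positive rational probabilities over a fixed alphabet, and a rational $\eta$, it is undecidable whether the total variation distance between its two states exceeds $\eta$. It is also undecidable whether this distance is at least $\eta$, and whether it equals $\eta$.*

### 4.2. A Three-State Deteriorating Machine

We now turn to state sensors. A machine is *good*, *failing*, or *failed*. A good machine remains good with probability $\alpha\in(0,1/2]$ and otherwise starts failing. A failing machine is failed in the next period and remains so.

For each signal $\theta$ of $R^*$, set
$$r(\theta\mid\text{good})=p_\theta,\qquad r(\theta\mid\text{failing})=\frac{\alpha p_\theta}{1-\alpha}\cdot\frac{1-|\lambda_\theta|+s_\theta}{2},\qquad r(\theta\mid\text{failed})=\alpha p_\theta|\lambda_\theta|.$$
The remaining probability goes to an additional signal, the *alarm*, which a good machine never emits. In each period the decision maker declares the machine either faulty or sound, with reward vectors $(-1,2,2)'$ and $(1,-2,-2)'$. The prior is $(2/3,0,1/3)'$.

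**Theorem 3.** *With $W$ defined by $R^*$, the value of this passive POMDP is*
$$V=\frac{2W(\alpha\beta)}{3(1-\alpha\beta)}+\frac2{1-\beta}-\frac2{1-\alpha\beta}.$$
*Consequently, for every fixed rational $\beta\in(0,1)$ and inputs $\alpha,\eta$, deciding $V>\eta$ is $\Sigma_1$-complete, and deciding $V\ge\eta$ or $V=\eta$ is $\Pi_1$-complete.*

## 5. The Order of Observability

Return to the two-state chain of §3.1. For $d\in[0,1]$, let $B_d$ be the binary symmetric channel that reports the current state correctly with probability $(1+d)/2$. Among symmetric channels of a given accuracy it is the least informative (see Richardson and Urbanke 2008). The proof of the next theorem adapts this familiar fact to the discounted distribution of beliefs.

**Theorem 4.** *For any affine sensor $R$, the following are equivalent:*

(1) *$R_\alpha$ outperforms $B_d$.*

(2) *In the guessing problem, the frontier under $R_\alpha$ dominates the frontier under $B_d$.*

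(3) *$W(\alpha\beta)\ge\beta d$.*

*For $R=R^*$ and any fixed rational $\beta\in(0,1)$, deciding these conditions from $\alpha$ and $d$ is $\Pi_1$-complete.*

**Example 2.** Let $R$ be the sensor of Example 1, with $\alpha=1$. If $B_d$ is a garbling of $R$, then comparing guesses after one signal gives $d\le e_1=91/363$. Yet $R$ outperforms $B_d$ for all $d$ up to $(1-\beta)\sum_{t\ge1}\beta^{t-1}e_t$. This bound exceeds $91/363$ for every $\beta$ and tends to $89/351$ as $\beta\to1$. The exact order thus contains pairs that Blackwell's order misses.

The independence of successive states is not essential. Take a rational $\rho\in[0,1)$. Let the state be held fixed with probability $\rho$ in each period, and let every sensor announce those periods. They leave the belief unchanged, so the values are proportional to those of the original model with discount factor $\beta(1-\rho)/(1-\beta\rho)$. The undecidability results for fixed $\beta$ therefore extend to all these persistent chains.

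Passing to pairs of states turns condition (2) into an undecidable comparison of two state sensors on four states, with fixed rewards. For condition (1) we need another construction, because arbitrary rewards on pairs may depend on the previous state.

We use six states: four *pair states* $(i,j)\in\{\pm1\}^2$ and two *test states* $\tau_{\pm1}$. Each transition begins with a bit called the *carry*. The carry is the second coordinate if the current state is a pair, and a fresh fair bit if it is a test state. Given the carry $i$, the chain moves as follows:

- With probability $\alpha$ it moves to $(i,j)$, where $j$ is a fresh fair bit.
- With probability $1-\alpha$ it moves to a test state, which is $\tau_i$ with conditional probability $11/20$ and $\tau_{-i}$ otherwise.

We compare two state sensors $S$ and $\widetilde S$. At a pair state $(i,j)$, both emit a signal according to $R^*$. At test states, both use signals that never occur at pair states. There, $S$ reveals the state with probability $1/2$ and otherwise reports only that it is a test state. The sensor $\widetilde S$ acts there as $B_d$ with $d=1/2+\eta/20$, where $\eta\in[0,1]$.

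**Theorem 5.** *With $W$ defined by $R^*$, the sensor $S$ outperforms $\widetilde S$ if and only if $W(\alpha\beta)\ge\eta$. Hence, for every fixed rational $\beta\in(0,1)$, outperformance between state sensors on six states is $\Pi_1$-complete, with a fixed number of signals.*

This rules out more than a decision procedure. It applies to any system of finite certificates that an algorithm can verify.

**Corollary 2.** *Every recursively enumerable collection of valid outperformance statements omits infinitely many valid statements from each of the undecidable families in Theorems 4 and 5.*

## 6. Conclusion

Exact infinite-horizon analysis of a POMDP can be impossible when there is no difficulty in choosing actions. A Minkowski sum of line segments in the plane, generated by a rapidly forgetting filter, already encodes arbitrary computation. For the same reason, no effective extension of Blackwell's condition captures the order of observability.

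These results concern exact comparisons. Values can be approximated from (1), and every strict inequality between two values can eventually be confirmed. The number of signals of $R^*$ is fixed but very large, and we have not tried to reduce it.

Two cases remain open. One is the passive two-state model with a state sensor, in which the slope and shift of a belief update cannot be chosen independently. The other is the passive two-state model with two signals.

## Appendix. Proofs of Lemmas and Theorems

**Proof of Lemma 1.** (1) Positivity follows from $|\lambda_\theta|+|s_\theta|\le3/4$. By symmetry, $\sum p_\theta\lambda_\theta=\sum p_\theta s_\theta=0$, so $r(\cdot\mid i,j)$ sums to one. If the current bias is $x$, the probability of signal $\theta$ and next state $j$ is
$$\sum_{i=\pm1}\frac{1+ix}{2}\cdot\frac12\,r(\theta\mid i,j)=p_\theta\,\frac{1+j(\lambda_\theta x+s_\theta)}2.$$
This gives both the distribution of the signal and the update. A blank is independent of the states, so it leaves the next state uniformly distributed.

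(2) Regard a blank as a signal with slope and shift zero. Reversing the signs of the last slope and the last shift preserves their joint distribution and replaces $x_t$ by $-x_t$. This proves symmetry.

Next, $x_t=Yx_0+Z$, where the distribution of $(Y,Z)$ does not depend on $x_0$. Reversing the sign of the first slope replaces $(Y,Z)$ by $(-Y,Z)$. Thus $E|x_t|$ is an even convex function of $x_0$, and it is smallest at 0.

(3) Conditioning on the number of signals delivered since the last blank gives
$$E|x_t|=(1-\alpha)\sum_{u<t}\alpha^ue_u+\alpha^te_t.$$
For $\alpha<1$, this tends to $W(\alpha)$. Its discounted sum is
$$\sum_{u\ge0}(\alpha\beta)^ue_u\left(1+\frac{(1-\alpha)\beta}{1-\beta}\right)=\frac{W(\alpha\beta)}{1-\beta}.\qquad\square$$

**Proof of Theorem 1.**

*Step 1: Encoding.* Assign distinct odd primes to the labels and counters, and let $Q$ be their product. The *code* $\langle\kappa\rangle$ of a configuration $\kappa$ is its label prime multiplied by each counter prime raised to the value of that counter.

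For $1\le\ell\le L$, let $f_\ell$ be the target prime of rule $\ell$ divided by its source prime. If the rule adds to a counter or subtracts from it, multiply or divide, respectively, by that counter's prime. For an integer $k$, let $\chi_\ell(k)=1$ if all of the following hold, and $\chi_\ell(k)=0$ otherwise:

- The source prime divides $k$, and no other label prime does.
- If the rule subtracts from a counter, that counter's prime divides $k$.
- If the rule checks that a counter is zero, that counter's prime does not divide $k$.

Let $f_0$ be the prime of the initial label, and put $\chi_0(k)=[\gcd(k,Q)=1]$.

For every $\ell\ge0$, the number $f_\ell k$ is an integer whenever $\chi_\ell(k)=1$ or $Q\mid k$. Also $\chi_\ell(0)=0$, since there are at least two labels. Finally, let $\ell\ge1$ and $\gcd(h,Q)=1$. Then $\chi_\ell(\langle\kappa\rangle h)=1$ exactly when rule $\ell$ applies at $\kappa$, and in that case $f_\ell\langle\kappa\rangle$ is the code of the next configuration.

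*Step 2: The sensor.* Choose an odd prime $K>8\max_\ell f_\ell$ that does not divide $Q$. Put $D=2KQ$ and $\lambda_\ell=2f_\ell/K<1/4$. For integers $k$, define
$$\psi_0(k)=-[k\text{ odd}]\,[K\mid k]\,\chi_0(k),\qquad \psi_\ell(k)=\omega_\ell\,\sigma(k)\,[K\mid k]\,\chi_\ell(k)\quad(\ell\ge1).$$
We claim that there are distributions $\nu_\ell$ as in Definition 2 with
$$m_\ell(k)=\sigma(k)[KQ\mid k]+\frac{\psi_\ell(k)}{2D}\qquad\text{for all integers }k. \tag{5}$$

We first work modulo 1, on the points $b/D$. If $n\mid D$, then $[n\mid k]$ is the Fourier transform of the uniform distribution on the multiples of $1/n$. The first term of (5) equals $\frac43[D\mid k]-\frac13[KQ\mid k]$. It is therefore the transform of the distribution with mass $2/(3D)$ at even $b$ and $4/(3D)$ at odd $b$.

The function $\psi_\ell$ is a polynomial with rational coefficients in the indicators $[q\mid k]$, where $q$ ranges over the prime factors of $D$. Hence it is a rational linear combination of the functions $[n\mid k]$ with $n\mid D$. It is thus the transform of a symmetric signed measure with rational masses. The total mass is $\psi_\ell(0)=0$. By Fourier inversion, each mass has absolute value at most $\max_k|\psi_\ell(k)|\le1$.

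Since $2/(3D)>1/(2D)$, the right side of (5) is the transform of a symmetric probability distribution. Represent its atoms in $[-1/2,1/2]$, dividing the mass at $1/2$ modulo 1 equally between $\pm1/2$. This gives $\nu_\ell$.

Put $\delta=1/(2D(L+1))$.

*Step 3: Cancellation.* Call $\ell$ *active* at an integer $k$ if $K\mid k$ and either $Q\mid k$ or $\chi_\ell(k)=1$. The same indices are active at $k$ and at $2k$. If $\ell$ is not active at $k$, then $m_\ell(k)=0$. If it is active, then $\lambda_\ell k=2f_\ell\cdot(k/K)$ is an even integer by Step 1, because $K$ is coprime to $Q$.

We show by induction on $t$ that
$$F_t(k)=F_t(2k)\qquad\text{for every even integer }k. \tag{6}$$
This is clear for $t=0$. For even $k$, formula (5) gives $m_\ell(k)=m_\ell(2k)$. For each active $\ell$, the induction hypothesis gives $F_{t-1}(\lambda_\ell k)=F_{t-1}(2\lambda_\ell k)$. Now (6) follows from (3).

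Next let $k$ be odd and $t\ge1$. By (5),
$$m_\ell(k)+\tfrac13m_\ell(2k)=[\ell=0]\,\frac{\psi_0(k)}{2D}.$$
For active $\ell$, the number $\lambda_\ell k$ is still an even integer, so (6) applies to it. Hence (3) gives
$$F_t(k)+\tfrac13F_t(2k)=\delta\,\psi_0(k)F_{t-1}(\lambda_0k).$$
Group the positive integers by their odd parts, which is allowed because $|F_t|\le1$. Using (6) and $\sum_{n\ge1}4^{-n}=1/3$, we obtain
$$\sum_{k\ge1}\frac{F_t(k)}{k^2}=\sum_{k\ge1\text{ odd}}\frac{F_t(k)+\frac13F_t(2k)}{k^2}=-\delta\sum_{\substack{k\ge1,\ K\mid k\\ \gcd(k,2Q)=1}}\frac{F_{t-1}(\lambda_0k)}{k^2}. \tag{7}$$

*Step 4: Simulation.* Let $N_t(\kappa)$ be the total weight of the runs of length $t$ from $\kappa$. We claim that, for every positive even $h$ coprime to $Q$,
$$F_t(\langle\kappa\rangle h)=\delta^t\,[K^t\mid h]\,N_t(\kappa). \tag{8}$$
Both sides equal 1 for $t=0$. Let $t\ge1$ and $k=\langle\kappa\rangle h$. Only one label prime divides $k$, so the first term of (5) vanishes. Since $k$ is even, $\psi_0(k)=0$ and $\sigma(k)=1$. Thus $m_0(k)=0$, and for $\ell\ge1$,
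$$\frac{m_\ell(k)}{L+1}=\delta\,\omega_\ell\,[K\mid h]\,[\text{rule }\ell\text{ applies at }\kappa].$$

If $K\nmid h$, both sides of (8) vanish. Otherwise, let rule $\ell$ lead from $\kappa$ to $\kappa'$. Then $\lambda_\ell k=\langle\kappa'\rangle\cdot(2h/K)$, where $2h/K$ is even and coprime to $Q$. Moreover, $K^{t-1}$ divides $2h/K$ exactly when $K^t$ divides $h$. Applying the induction hypothesis to each term of (3) proves (8).

*Step 5: The formula.* For each $k$ in the last sum of (7), the number $\lambda_0k$ is the code of the initial configuration multiplied by $2k/K$. By (8),
$$F_{t-1}(\lambda_0k)=\delta^{t-1}[K^t\mid k]\,N_{t-1}.$$
Put
$$\gamma=\frac{\delta}{K^2}<\frac1L,\qquad C=\frac16\prod_{q\mid 2Q,\ q\text{ prime}}(1-q^{-2}).$$
The sum of $k^{-2}$ over the positive integers coprime to $2Q$ is $\pi^2C$. Therefore (7) equals $-\pi^2C\gamma^tN_{t-1}$.

Finally, let $\Lambda=\sum_\theta p_\theta\lambda_\theta^2$ and $v=(1-\Lambda)^{-1}\sum_\theta p_\theta s_\theta^2$. Since $\sum_\theta p_\theta\lambda_\theta s_\theta=0$, we have
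$$Ex_t^2=\Lambda Ex_{t-1}^2+(1-\Lambda)v.$$
Thus $Ex_t^2=v(1-\Lambda^t)$. Taking expectations in (2) gives (4). $\square$

**Proof of Lemma 2.** Let $\varphi(1),\varphi(2),\ldots$ be a computable enumeration, without repetitions, of $\{n:\lfloor n/2\rfloor\in H\}$. We use the fact that every total computable function is computed by a deterministic counter program with the operations of Definition 3 (Minsky 1967).

We first describe a subroutine that is entered with a scratch counter equal to $n$. It has two branches.

- The first branch takes an entry step, subtracts 1 repeatedly, checks for zero, and takes one more step. All its weights are 1.
- The second branch takes an entry step of weight $-1$, subtracts 1 repeatedly with weight $1/2$ each time, and checks for zero with weight 1.

Both branches end at the same label with the same counter values. Their lengths are $n+3$ and $n+2$, and their weights are $1$ and $-2^{-n}$. If each step is marked by $y$, the subroutine contributes the factor $y^{n+2}(y-2^{-n})$.

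Now define an automaton $\mathcal B$. It chooses an integer $u\ge1$ by repeating an increment rule and then leaving the loop. It computes $\varphi(u)$ deterministically. For each $n\in\{1,\ldots,u\}$ with $n\ne\varphi(u)$, it loads $n$ into the scratch counter and calls the subroutine, and then does so a second time. It then enters a final label by a rule of weight $(-1)^{\varphi(u)}$. No rule leaves the final label, and all unspecified weights are 1.

The runs that choose $u$ and reach the final label have the generating polynomial
$$G_u(y)=(-1)^{\varphi(u)}\,y^{T(u)}\prod_{1\le n\le u,\ n\ne\varphi(u)}(y-2^{-n})^2,$$
where the integer $T(u)$ can be computed by simulation.

The required automaton has a new initial label, with rules of weights $1$ and $-1$ leading to two copies of $\mathcal B$. In the first copy only, add a rule of weight 1 from the final label to a new label that no rule leaves. All runs of positive length cancel in pairs, except those that use the added rule. Hence
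$$N(y)=1+y^2\sum_{u\ge1}G_u(y),\qquad |y|<1/L.$$
The rearrangement is valid because there are at most $L^t$ runs of length $t$, each of weight at most 1 in absolute value.

At $y=2^{-n}$, the polynomial $G_u$ vanishes whenever $u\ge n$ and $\varphi(u)\ne n$. If $\varphi(u)=n$, then $G_u(2^{-n})$ is nonzero and has sign $(-1)^n$. There is exactly one such $u$ if $\lfloor n/2\rfloor\in H$, and none otherwise. It therefore suffices to take
$$b_n=1+4^{-n}\sum_{u<n,\ \varphi(u)\ne n}G_u(2^{-n}).\qquad\square$$

**Proof of Theorem 2.** By (4), for $0\le z<1$,
$$W(z)=\Bigl(\frac16+v\Bigr)z-\frac{v\Lambda z(1-z)}{1-\Lambda z}+C\gamma z(1-z)N(\gamma z). \tag{9}$$
Let $z_n=2^{-n}/\gamma$. For all sufficiently large $n$, we have $z_n\le\beta/2$, and hence $2^{-n}<\gamma<1/L$. Let $\eta_n$ be the rational number obtained from (9) at $z=z_n$ by replacing $N(2^{-n})$ with $b_n$. Lemma 2 gives
$$\operatorname{sign}\bigl(W(z_n)-\eta_n\bigr)=(-1)^n\bigl[\lfloor n/2\rfloor\in H\bigr]. \tag{10}$$

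Choose $\alpha=z_n/\beta$ and $\eta=\eta_n/(1-\beta)$. By Lemma 1(3), $V-\eta$ has the sign in (10). For $n=2m$, we have $V>\eta$ exactly when $m\in H$. For $n=2m+1$, each of $V\ge\eta$ and $V=\eta$ holds exactly when $m\notin H$. The finitely many excluded values of $m$ can be built into the reductions. Membership in $\Sigma_1$ or $\Pi_1$ was shown in §2.

For the limit, choose $\alpha=z_n$ and $\eta=\eta_n$. Membership follows because $W(\alpha)$ can be approximated by truncating its series. For the last assertion, choose $\alpha=1$, $\beta=z_n$, and $\eta=\eta_n/(1-z_n)$. $\square$

**Proof of Corollary 1.** Use the matrices $M(\theta)$ of $R^*_\alpha$ with $\alpha\le1/2$. From state $j$, let the chain emit $\theta$ and move to $i$ with probability $M(\theta)_{ij}$. These numbers are positive, and they sum to one over $(\theta,i)$ because the columns of $P$ do.

Starting from $j$, the probability of emitting $\theta_t,\ldots,\theta_1$ in that order is
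$$\sum_iM(\theta_1\cdots\theta_t)_{ij}=2\Pr(\theta_1,\ldots,\theta_t,\ \xi_t=j),$$
where the right side refers to the guessing problem with the uniform prior. The total variation distance on the first $t$ letters is therefore $E|x_t|$. Cylinder sets generate the $\sigma$-field on infinite words, so the full distance is $\lim_tE|x_t|$. Apply Theorem 2. $\square$

**Proof of Theorem 3.** The stated signal probabilities are nonnegative, and they sum to at most one in each state because $\alpha\le1/2$.

Consider a history without an alarm. Let $y$ be the joint probability of this history and a good machine. Let $\bar y$ be the joint probability of this history and either other state. Signal $\theta$ makes the changes
$$y\mapsto\alpha p_\theta y,\qquad \bar y\mapsto\alpha p_\theta\left(\frac{1-|\lambda_\theta|+s_\theta}{2}\,y+|\lambda_\theta|\,\bar y\right).$$
The quantity $x=2\bar y/y-1$ thus starts at 0 and changes to $|\lambda_\theta|x+s_\theta$.

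If signals are drawn independently from $(p_\theta)$, this quantity is symmetrically distributed at each time. Random signs on the slopes therefore make no difference to its distribution. After $t$ signals, it has mean 0 and mean absolute value $e_t$.

A history of length $t$ without an alarm has $y=\frac23\alpha^tp_{\theta_1}\cdots p_{\theta_t}$. Its contribution to the optimal reward at time $t$ is $|2\bar y-y|=y|x|$, and its probability is $y+\bar y=y(3+x)/2$. Summed over these histories, the reward is $\frac23\alpha^te_t$ and the probability is $\alpha^t$.

After an alarm the machine is known to be faulty, and the reward is 2. The expected reward at time $t$ is thus $\frac23\alpha^te_t+2(1-\alpha^t)$. Summing with discounts gives the formula. The completeness claims follow from (10) as before. $\square$

**Proof of Theorem 4.** Condition (1) implies (2) by definition. Under $B_d$, the bias at every time $t\ge1$ is $\pm d$ with equal probabilities. The value of the guessing problem at the uniform prior is then $\beta d/(1-\beta)$. By Lemma 1(3), condition (2) implies (3).

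Assume (3), and fix any rewards and prior. The best one-period reward is a convex piecewise-linear function of the bias. It is therefore an affine function plus a nonnegative combination of functions $|x-c|$ with $|c|<1$. The affine part has the same expectation under both sensors, and so does the whole reward at time 0.

For $t\ge1$, the expectation of $|x_t-c|$ under $B_d$ is $\max\{d,|c|\}$. Under $R_\alpha$, symmetry gives
$$E|x_t-c|=E\max\{|x_t|,|c|\}\ge\max\{E|x_t|,|c|\}.$$
By Lemma 1(2) and (3),
$$(1-\beta)\sum_{t\ge1}\beta^tE|x_t-c|\ge\max\{W(\alpha\beta),\beta|c|\}\ge\beta\max\{d,|c|\}.$$
This proves (1).

For $R=R^*$, deciding $W(\alpha\beta)\ge\eta$ is $\Pi_1$-complete by Theorem 2. Thresholds outside $[0,\beta]$ are trivial, and for the others we set $d=\eta/\beta$. $\square$

**Proof of Theorem 5.** Let $x_t$ be the conditional expectation of the carry at time $t$, given the first $t$ signals.

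With probability $\alpha p_\theta$, the next signal is the signal $\theta$ of $R^*$. The posterior on pairs is then proportional to $(1+ix_t)r(\theta\mid i,j)$, and $x_{t+1}=\lambda_\theta x_t+s_\theta$. With probability $1-\alpha$, the next state is a test state, and $x_{t+1}=0$. Hence $(x_t)$ has the same distribution under $S$ and $\widetilde S$, namely that of the bias under $R^*_\alpha$. The expected rewards at time 0 and at pair states also agree.

It remains to compare rewards at test states. As in the preceding proof, it suffices to consider the functions $|\cdot-c|$, $|c|<1$, of the posterior bias between $\tau_{+1}$ and $\tau_{-1}$. Each such function arises from two reward vectors.

Given only that a test state is entered at time $t+1$, its bias is $y=x_t/10$. By Bayes' rule, the expected value of $|\cdot-c|$ after the signal is
$$\tfrac12|y-c|+\tfrac12(1-cy)\quad\text{under }S,\qquad \max\{|y-c|,\ d(1-cy)\}\quad\text{under }\widetilde S.$$
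Since $2d=1+\eta/10$, twice the difference between these is
$$\Delta(y,c)=\min\Bigl\{|y-c|-\frac{\eta}{10}(1-cy),\ \ 1-cy-|y-c|\Bigr\}.$$
Thus $S$ outperforms $\widetilde S$ exactly when
$$(1-\beta)\sum_{t\ge0}\beta^tE\,\Delta(x_t/10,c)\ge0\qquad\text{for all }x_0\text{ and }c. \tag{11}$$

The second entry of the minimum is always nonnegative. Recall that $|y|\le1/10$. If $|c|\ge1/4$, the first entry is at least $0.15-0.11>0$, so the inequality in (11) holds. If $|c|\le1/4$, the first entry is at most $0.35$ and the second is at least $0.625$. In that case,
$$\Delta(y,c)=|y-c|+\frac{\eta}{10}\,cy-\frac{\eta}{10}.$$

At $t=0$, we use $|y-c|+\eta cy/10\ge0$. This is clear if $cy\ge0$, and it follows from $|y-c|\ge|c|$ otherwise. At $t\ge1$, Lemma 1(2) shows that $Ey=0$ and $E|y-c|\ge E|y|$, and that $E|y|$ is smallest for $x_0=0$.

All these bounds are attained at $c=0$ and $x_0=0$. By Lemma 1(3), the minimum of the left side of (11) over $x_0$ and $|c|\le1/4$ is therefore $(W(\alpha\beta)-\eta)/10$. This proves the equivalence. Hardness follows from Theorem 2, since thresholds outside $[0,1]$ are trivial. Membership in $\Pi_1$ was shown in §2. $\square$

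**Proof of Corollary 2.** Suppose that only finitely many valid statements of one family were omitted. The valid statements of that family would then form a recursively enumerable set, which is impossible for a $\Pi_1$-complete set. $\square$
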